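\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1}: #2\par\noindent}

\begin{document}

\title{Bad Controls in Equilibrium:\\ Exact Bounds under Heterogeneous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Spiegler's model of behavioral causal inference, decision makers estimate the effect of an action from data that their own choices generate, and they differ in the variables they control for. When the sets of controls are ordered, the equilibrium welfare loss is known to be zero if everybody has the same taste. It is at most $\gamma(1-\gamma)$ if a share $\gamma$ has the opposite taste and the outcome depends on taste alone. I remove the restriction on the outcome and solve the worst-case problem. With $n$ nested sets of controls and $\gamma\leq 0.317$, the worst-case loss is exactly $(1-\gamma)/(1+n(\gamma^{-1/n}-1))$. For all $n$ and $\gamma$, it is below $0.318$. If decision makers also adjust for variables they do not observe, ordered controls permit a loss arbitrarily close to one. I characterize the type spaces for which the worst-case loss vanishes as $\gamma\rightarrow 0$, and find the rate for each of them.
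\end{abstract}

\section{Introduction}

People often judge an action by comparing those who took it with those who did not. The comparison can mislead, because the two groups may differ in ways that matter for the outcome. Some people guard against this by controlling for many characteristics, and others control for few. All of them then act on their estimates, and their actions become the data from which the next person learns.

Spiegler (2023, 2025) asks how costly such inferences can be in a steady state. In his model, a decision maker (DM) with a taste $t\in\{0,1\}$ chooses an action $a\in\{0,1\}$. Acting against his taste costs $c$. He bears this cost if he believes that it sufficiently raises the probability of a good outcome, $y=1$. In fact, the action has no effect. The DM's ``data type'' specifies the exogenous variables $x_k$ on which he conditions, and those for which he merely adjusts without seeing their realization. A type that only conditions is called simple. Nobody has data on tastes.

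Spiegler's central finding is that equilibrium protects DMs whose data types are ordered. Let $\gamma=\Pr(t=1)$. When $\gamma=0$, ordered types lose nothing. When $\gamma>0$, they lose at most $\gamma(1-\gamma)$, under two further assumptions: the types are simple, and $y$ is independent of $x$ given $t$. The second assumption is strong, since it says that the control variables matter only as proxies for taste. Whether either assumption can be dropped is posed as an open problem in Spiegler (2023, Section 4).

This paper shows that neither can be dropped, and derives the bounds that hold without them. The following example displays the new force.\bigskip

\noindent\textit{Example 1.1}

\noindent Students decide whether to take a useless preparatory course ($a=1$) before an exam. Some enjoy the course ($t=1$), and some attend a selective school ($x=1$). The population is as follows:
\[
\begin{array}{cccc}
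\text{share} & t & x & \Pr(y=1)\\
1/9 & 1 & 1 & 1\\
2/9 & 0 & 1 & 2/5\\
6/9 & 0 & 0 & 0
\end{array}
\]
Half of the students control for $x$, and take the course if and only if $x=1$. The other half control for nothing, and always take it.

In the selective school, takers pass at the rate $\frac35$. The rare abstainers are students who dislike the course, and they pass at the rate $\frac25$. The first type therefore perceives an effect of $\frac15$ when $x=1$, and no effect when $x=0$. In the whole population, takers pass at the rate $\frac{3}{10}$ and abstainers fail. The second type therefore perceives an effect of $\frac{3}{10}$. The postulated behavior is an equilibrium whenever $c<\frac15$.\footnote{Nothing hinges on beliefs about null events. Let $c=\frac15$, replace $\frac25$ by $\frac{2+\eta}{5}$, and let the first type abstain with a small probability $\eta$ at $(t,x)=(0,1)$. He is then indifferent there, and both actions are observed for both values of $x$.} The probability of an error is $\frac59$, so the loss can approach $\frac19$. This exceeds $\gamma(1-\gamma)=\frac{8}{81}$. $\square$\bigskip

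In the example, the first type's errors bring relatively able students into the course. This strengthens the evidence that misleads the second type. With more types, errors can cascade further. The question is how far.

Section 3 answers it for $n$ simple types with nested controls. In every equilibrium, among the DMs who take a given action, the share who are right to take it is at least
\[
\left(1+\frac{1-c}{nc}\right)^{-n}
\]
This inequality yields the exact worst-case loss. For $0<\gamma\leq0.317$, it is
\[
\frac{1-\gamma}{1+n(\gamma^{-1/n}-1)}
\]
The expression equals $\gamma(1-\gamma)$ when $n=1$ and is strictly larger when $n\geq2$. Nevertheless, the loss stays below $0.318$ for all $n$ and $\gamma$, and it vanishes as $\gamma\rightarrow0$, uniformly in $n$. By comparison, the worst-case loss of unordered simple types is one.

Section 4 allows adjustment. When conditioning sets are nested, the sharp lower bound on the share of correct choices drops to $c^{n}$. As a result, for every $\gamma\in(0,1)$, ordered types can lose almost one. Moreover, the zero-loss theorem can be a knife-edge result: there are two ordered types whose worst-case loss is zero at $\gamma=0$ and at least $(1-\gamma)/4$ at every $\gamma\in(0,\frac12]$. I give a necessary and sufficient condition on the type space that rules out such a jump. Under this condition, the worst-case loss is of order $\gamma^{1/L}$, where $L$ is the length of the longest strictly ordered chain of types.

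\section{A Model}

The model is that of Spiegler (2023). The variables $a,t,y$ take values in $\{0,1\}$, and $x=(x_k)$ is a finite collection of variables with finite ranges. A \textit{process} is a distribution $p$ over $(t,x,y)$. Denote $\gamma=p(t=1)$. For a set $M$ of indices, an \textit{$M$-cell} is a positive-probability event that consists of all realizations with a given value of $x_M$.

A \textit{type space} is a set $N=\{1,\ldots,n\}$ of distinct pairs $(C_i,D_i)$ of index sets, where $C_i\subseteq D_i$. Type $i$ conditions on $x_{C_i}$ and adjusts for $x_{D_i\setminus C_i}$. He is \textit{simple} if $C_i=D_i$. Types are drawn from a distribution $\lambda$, independently of $(t,x,y)$. Type $i$'s strategy is $\sigma_i(a\mid t,x_{C_i})$. The process is extended to actions by
\[
p(a=1\mid t,x,y)=q(t,x)=\sum_{i}\lambda_i\sigma_i(1\mid t,x_{C_i})
\]
Thus, $a$ has no causal effect on $y$. I write $E[f;v]$ for $E[f\cdot\mathbf{1}_v]$.

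Given fully mixed strategies, the observed contrast in a cell $w$ is
\[
\delta(w)=p(y=1\mid a=1,w)-p(y=1\mid a=0,w)
\]
Type $i$'s perceived causal effect in a $C_i$-cell $v$ is
\[
\Delta_i(v)=\sum_{w\subseteq v}p(w\mid v)\delta(w)
\]
where the sum is over $D_i$-cells. The DM's utility is $y-c\cdot\mathbf{1}[a\neq t]$, where $c\in(0,1)$. His perceived gain from $a=1$ relative to $a=0$ is therefore $\Delta_i(v)-c$ when $t=0$, and $\Delta_i(v)+c$ when $t=1$.

\begin{definition}
\label{def eq}A fully mixed strategy profile is an $\varepsilon$-equilibrium if, for every type $i$ and every $C_i$-cell: (i) for each $t$, any action played with probability above $\varepsilon$ is a subjective best reply; and (ii) $\sigma_i(1\mid t=1,x_{C_i})\geq\sigma_i(1\mid t=0,x_{C_i})$. Equilibria are the limits of $\varepsilon$-equilibria as $\varepsilon\rightarrow0$.
\end{definition}

The correct action is $a=t$, so the expected welfare loss is $c\cdot p(a\neq t)$.

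\begin{definition}
The worst-case error probability $e_N(\gamma,c)$ is the supremum of $p(a\neq t)$ over all $\lambda$, all processes with $p(t=1)=\gamma$, and all equilibria. The worst-case loss is $W_N(\gamma)=\sup_{c}c\cdot e_N(\gamma,c)$.
\end{definition}

Replacing $(a,t)$ by $(1-a,1-t)$ turns an equilibrium into another one, which I call its \textit{mirror image}. Hence, $e_N$ and $W_N$ are symmetric around $\gamma=\frac12$, and I state formulas for $\gamma\leq\frac12$. Types with $\lambda_i=0$ do not affect the data. In constructions, they are understood to play best replies.

Write $iPj$ if $D_i\supseteq C_j$, and let $P^{\ast}$ be the asymmetric part of $P$. The relation $P$ is \textit{quasitransitive} if $P^{\ast}$ is transitive. The two benchmark results are Propositions 1 and 3 in Spiegler (2023). The first says that $W_N(0)=0$ if $P$ is complete and quasitransitive. The second says that the loss is at most $\gamma(1-\gamma)$ if all types are simple, $P$ is complete and $y\perp x\mid t$.\bigskip

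\noindent\textit{Comment: Monotone trembles}. Exact best replies always satisfy condition (ii), so it only restricts trembles. Spiegler (2023) does not list it in his definition, but he applies it to fully mixed strategies in his Example 4.1, and his $\gamma(1-\gamma)$ bound requires it. To see why, suppose there are no $x$ variables, $y=t$ and $\gamma>\frac12$. Let the DM play $a=1$ with probability $\varepsilon$ when $t=0$ and $\varepsilon^2$ when $t=1$. Then $\Delta\rightarrow-\gamma$, so (i) holds for any $c<\gamma$, and the loss can approach $\gamma^2>\gamma(1-\gamma)$. I therefore make the condition explicit. Every equilibrium I construct satisfies it.

\section{Analysis: Simple Data Types}

When all types are simple, $P$ is complete if and only if the types can be numbered so that $C_1\supsetneq\cdots\supsetneq C_n$. I call such a type space \textit{vertically ordered}.

The upper bounds in this paper rest on one observation. A propensity to play $a=1$ that is shared by everybody in a cell creates no contrast in that cell, and it can be netted out.

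\begin{lemma}
\label{lem net}Fix fully mixed strategies, a cell $w$, and a constant $b\in[0,1)$ such that $b\leq q$ on $w$. Let $f=(q-b)/(1-b)$ and $m=p(y=1\mid a=0,w)$. Then $0\leq f\leq q$ on $w$, and
\[
\delta(w)E[q\mid w]=E[f\cdot(y-m)\mid w]\leq E[f\mid w]
\]
\end{lemma}

\begin{proof}
By definition, $\delta(w)E[q\mid w]=E[q(y-m)\mid w]$ and $E[(1-q)(y-m)\mid w]=0$. All the claims now follow from the identity $q=f+\frac{b}{1-b}(1-q)$ and from $y-m\leq1$.
\end{proof}

Given an $\varepsilon$-equilibrium, let $s_i=\sigma_i(1\mid t=0,x_{C_i})$. For $k=0,\ldots,n$, define
\[
b_k=\sum_{i>k}\lambda_is_i\qquad\qquad f_k=\frac{q-b_k}{1-b_k}
\]
Thus, $f_k$ is the propensity to play $a=1$, net of the errors of the types below $k$ in the ordering. By condition (ii), $q\geq b_0$, with equality when $t=0$. Let $\theta_k=\lambda_ks_k/(1-b_k)$ for $k\geq1$. Since $1-f_k=(1-q)/(1-b_k)$ and $1-b_k\geq\lambda_k$, we have
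\begin{equation}
0\leq f_0\leq tq,\qquad f_k=\theta_k+(1-\theta_k)f_{k-1},\qquad f_n=q,\qquad 0\leq\theta_k\leq s_k \label{recursion}
\end{equation}
In particular, $f_0\leq f_1\leq\cdots\leq f_n$. Whenever $C_1\supseteq\cdots\supseteq C_n$, the functions $b_{k-1}$, $b_k$ and $\theta_k$ are constant on every $C_k$-cell.

Denote
\[
z_n(c)=\left(1+\frac{1-c}{nc}\right)^{-n}
\]

\begin{proposition}
\label{prop upper}Let $N$ be vertically ordered. For every process, every $\lambda$ and every equilibrium,
\[
p(a=t=\alpha)\geq z_n(c)\cdot p(a=\alpha)\qquad\text{for }\alpha=0,1
\]
\end{proposition}

\begin{proof}
By passing to the mirror image, it suffices to consider $\alpha=1$.

\step{1}{Removing the trembles}
Consider an $\varepsilon$-equilibrium and a $C_k$-cell $v$. Type $k$ is simple, so $\Delta_k(v)=\delta(v)$. Let $m=p(y=1\mid a=0,v)$. Applying Lemma \ref{lem net} with $b=b_{k-1}$ and with $b=b_k$ gives
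\begin{equation}
E[f_{k-1}(y-m);v]=E[f_k(y-m);v]=\Delta_k(v)E[q;v] \label{balance}
\end{equation}
Take a sequence of $\varepsilon$-equilibria that converges to the given equilibrium. Pass to a subsequence along which the finitely many bounded quantities $f_k$, $\theta_k$, $m$ and $\Delta_k(v)$ all converge. From now on, these symbols denote the limits. Relations (\ref{recursion}) and (\ref{balance}) continue to hold. Moreover, if $\theta_k>0$ on $v$, then $s_k>\varepsilon$ far enough along the sequence, and hence $\Delta_k(v)\geq c$.

\step{2}{A potential function}
For $\rho\in[0,1]$, define $\varphi_0(\rho)=1$ and
\[
\varphi_k(\rho)=\left(1+\frac{1-\max\{\rho,c\}}{kc}\right)^{-k}\qquad k=1,\ldots,n
\]
Each $\varphi_k$ is convex, being an increasing convex function of $\max\{\rho,c\}$. Since $(1+u/k)^k$ is non-decreasing in $k$ for $u\geq0$, we have $\varphi_k\leq\varphi_{k-1}$. Also, $\varphi_n\geq z_n(c)$. For a non-negative function $f$ and an event $v$, let
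\[
\Phi_k(f,v)=E[f;v]\cdot\varphi_k\left(\frac{E[fy;v]}{E[f;v]}\right)
\]
with $\Phi_k(f,v)=0$ if $E[f;v]=0$. By Jensen's inequality, whenever $v$ is partitioned into events $v'$,
\begin{equation}
\Phi_k(f,v)\leq\sum_{v'}\Phi_k(f,v') \label{subadditive}
\end{equation}

\step{3}{For every $C_k$-cell $v$, $\Phi_k(f_k,v)\leq\Phi_{k-1}(f_{k-1},v)$}
Denote $F=E[f_{k-1};v]$ and $F'=E[f_k;v]$. If $F'=F$, then $f_k=f_{k-1}$ almost surely on $v$, and the claim follows from $\varphi_k\leq\varphi_{k-1}$.

Suppose $F'>F$. Then $\theta_k>0$ on $v$, so $\Delta_k(v)\geq c$. Since $q\geq f_k$, the common value in (\ref{balance}) is at least $cF'>0$. In particular, $F>0$. Let $\rho=E[f_{k-1}y;v]/F$ and $\rho'=E[f_ky;v]/F'$. Then (\ref{balance}) gives
\[
F(\rho-m)=F'(\rho'-m)\geq cF'
\]
Therefore $\rho'-m\geq c$. Since $F'>F$ and $m\geq0$, we obtain $\rho>\rho'\geq c$, and
\begin{equation}
\frac{F'}{F}=1+\frac{\rho-\rho'}{\rho'-m}\leq1+\frac{\rho-\rho'}{c} \label{growth}
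\end{equation}
For $k\geq2$, the inequality of arithmetic and geometric means gives
\[
\left(1+\frac{1-\rho}{(k-1)c}\right)^{k-1}\left(1+\frac{\rho-\rho'}{c}\right)\leq\left(1+\frac{1-\rho'}{kc}\right)^{k}
\]
Together with (\ref{growth}), this yields $F'\varphi_k(\rho')\leq F\varphi_{k-1}(\rho)$, which is the claim. For $k=1$, the same conclusion follows from (\ref{growth}) and $\rho\leq1$.

\step{4}{Summing over cells}
Let $V_0=E[f_0]$. For $k\geq1$, let $V_k$ be the sum of $\Phi_k(f_k,v)$ over all $C_k$-cells $v$. Step 3 gives $V_1\leq V_0$. For $k\geq2$, each $C_k$-cell is a union of $C_{k-1}$-cells, so Step 3 and (\ref{subadditive}) give $V_k\leq V_{k-1}$. By (\ref{recursion}),
\[
z_n(c)E[q]\leq V_n\leq V_0\leq E[tq]
\]
Finally, $E[q]=p(a=1)$ and $E[tq]=p(a=t=1)$.
\end{proof}

Inequality (\ref{growth}) explains why cascades are limited. Each type enlarges the pool of DMs who play $a=1$. He does so only if the pool outperforms the abstainers by $c$, and his recruits resemble the abstainers. Every expansion therefore lowers the pool's success rate. This rate starts at one or below and cannot be driven under $c$, so the $n$ types share a budget of $1-c$. Total growth is largest when they share it equally.

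When $\gamma=0$, the proposition gives $p(a=1)=0$, which is the zero-loss theorem for simple types. The next lemma translates it into a welfare bound for any $\gamma$. For $z\in(0,1)$ and $\gamma\leq\frac12$, define
\[
G(z,\gamma)=(1-z)\cdot\min\left\{1,\frac{\gamma}{\min\{z,1-z\}}\right\}
\]

\begin{lemma}
\label{lem G}Let $\gamma\in(0,\frac12]$. (i) If $p(a=t=\alpha)\geq z\cdot p(a=\alpha)$ for $\alpha=0,1$, then $p(a\neq t)\leq G(z,\gamma)$. (ii) If $c(z)>0$ and $c(z)/z$ is non-increasing on $(0,1)$, then
\[
\sup_{0<z<1}c(z)G(z,\gamma)=\sup_{0<z\leq\gamma}c(z)(1-z)
\]
\end{lemma}

\begin{proof}
(i) Adding the two inequalities gives $p(a\neq t)\leq1-z$. The inequality for $\alpha=1$ can be rewritten as
\[
z\cdot p(a=1,t=0)+(1-z)\cdot p(a=0,t=1)\leq(1-z)\gamma
\]
Hence, $\min\{z,1-z\}\cdot p(a\neq t)\leq(1-z)\gamma$.

(ii) If $z\leq\gamma$, then $G=1-z$. If $\gamma<z\leq1-\gamma$, then $zG\leq\gamma\max\{z,1-z\}\leq\gamma(1-\gamma)$. If $z>1-\gamma$, then $zG\leq z(1-z)\leq\gamma(1-\gamma)$. Thus, for every $z>\gamma$, $c(z)G\leq\frac{c(\gamma)}{\gamma}\cdot zG\leq c(\gamma)(1-\gamma)$.
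\end{proof}

I now turn to lower bounds. The following construction generalizes Example 1.1, and it will be used three times.

\begin{definition}
Suppose that types $1,\ldots,L$ and variables $x_1,\ldots,x_{L-1}$ are such that $k\in C_i$ if and only if $k\geq i$. A ladder is a process with a random ``rung'' $r$, whose support is $\{0,\ldots,L\}$, such that $t=\mathbf{1}[r=0]$, $x_k=\mathbf{1}[r\leq k]$ for $k=1,\ldots,L-1$, and every other variable in $C_1\cup\cdots\cup C_L$ is constant.
\end{definition}

In a ladder, the $C_i$-cells are the event $\{r\leq i\}$ and the events $\{r=j\}$ for $j>i$. For a $D_i$-cell $w$, let $w^{\ast}$ be the part of $w$ that lies on its highest positive-probability rung. Define
\[
\Gamma_i=\sum_{w\subseteq\{r\leq i\}}p(w\mid r\leq i)\left(E[y\mid w]-E[y\mid w^{\ast}]\right)
\]
where the sum is over $D_i$-cells. The next lemma does not require types to be simple.

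\begin{lemma}
\label{lem ladder}Consider a ladder with $\Gamma_i>c$ for $i=1,\ldots,L$. Let $\lambda_i$ be proportional to $\eta^{L-i}$ for these types, and zero for all others. For all small $\eta>0$, there is an equilibrium in which type $i$ plays $a=1$ in the cell $\{r\leq i\}$ and $a=t$ elsewhere. As $\eta\rightarrow0$, $p(a\neq t)\rightarrow p(t=0)$.
\end{lemma}

\begin{proof}
Let each DM deviate from the prescribed action with probability $\varepsilon$ if it differs from $t$, and with probability $\varepsilon^2$ if it equals $t$. These trembles satisfy condition (ii) of Definition \ref{def eq}. The probability of $a=0$ depends only on the rung. Denote it by $\pi_r$. In a cell $\{r=j\}$ with $j>i$, $q$ is constant, so $\Delta_i=0$ and $a=t$ is optimal.

We have $\pi_0=\varepsilon^2$ and $\pi_1=\varepsilon$. For $j\geq2$, $\pi_j\rightarrow\lambda_1+\cdots+\lambda_{j-1}$ as $\varepsilon\rightarrow0$. Hence, each $\pi_j$ and each ratio $\pi_{j-1}/\pi_j$ has a limit that is at most $\eta$. Now let $\varepsilon\rightarrow0$ and then $\eta\rightarrow0$. In every $D_i$-cell $w$, $p(y=1\mid a=1,w)$ tends to $E[y\mid w]$, and $p(y=1\mid a=0,w)$ tends to $E[y\mid w^{\ast}]$. Thus, $\Delta_i(\{r\leq i\})$ tends to $\Gamma_i>c$. It follows that for small $\eta$, the perturbed profile is an $\varepsilon$-equilibrium for all small $\varepsilon$.

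Nobody errs at $t=1$, type $L$ always plays $a=1$, and $\lambda_L\rightarrow1$. This gives the last claim.
\end{proof}

The inverse of $z_n(\cdot)$ is $c_n(z)=1/(1+n(z^{-1/n}-1))$. Define
\[
h_n(z)=c_n(z)(1-z)=\frac{1-z}{1+n(z^{-1/n}-1)}
\]
Let $\omega\approx0.3178$ be the unique solution in $(0,1)$ of $\omega(2-\ln\omega)=1$.

\begin{proposition}
\label{prop exact}Let $N$ be vertically ordered, and let $\gamma\in(0,\frac12]$.

\noindent(i) If $C_n\neq\emptyset$, then for every $c$,
\[
e_N(\gamma,c)=G(z_n(c),\gamma)\qquad\text{and}\qquad W_N(\gamma)=\max_{0<z\leq\gamma}h_n(z)
\]
If $C_n=\emptyset$, these expressions are upper bounds, and $W_N(\gamma)\geq h_n(\gamma)$.

\noindent(ii) In both cases, $W_N(\gamma)=h_n(\gamma)$ when $\gamma\leq\omega$, and $W_N(\gamma)\leq\omega$ for all $\gamma$. No constant below $\omega$ is a valid bound for all $n$ and $\gamma$.
\end{proposition}

\begin{proof}
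The ratio $z/c_n(z)=nz^{1-1/n}-(n-1)z$ is non-decreasing on $(0,1)$. The upper bounds in (i) therefore follow from Proposition \ref{prop upper} and Lemma \ref{lem G}.

\step{1}{A ladder that divides the budget equally}
For each $k<n$, select a variable in $C_k\setminus C_{k+1}$ and call it $x_k$. Fix $c'\in(c,1)$. Let $g=1+\frac{1-c'}{nc'}$ and $d_j=(1-c')(1-\frac jn)$. Consider the ladder with $L=n$ in which
\[
p(r\leq j)=g^{j-n},\qquad E[y\mid r=0]=1,\qquad E[y\mid r=j]=d_j\ \text{ for }j\geq1
\]
Then $E[y\mid r\leq j]=d_j+c'$ for every $j$. This holds for $j=0$, and inductively
\[
E[y\mid r\leq j]-d_j=\frac{d_{j-1}+c'-d_j}{g}=c'
\]
Since types are simple, $\Gamma_i=E[y\mid r\leq i]-d_i=c'$ for every $i$. The probability of $t=1$ is $z=z_n(c')$. By Lemma \ref{lem ladder}, the error probability can approach $1-z$. Choosing $c'=c_n(\gamma)$ and letting $c\uparrow c'$ shows that $W_N(\gamma)\geq h_n(\gamma)$.

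\step{2}{Mixing two populations}
Suppose $C_n\neq\emptyset$, and return to an arbitrary $c'>c$. We have three populations, each with an equilibrium for the same $\lambda$ and $c$. The first is the ladder, where $p(t=1)=z$ and the error probability is close to $1-z$. The second is its mirror image, where $p(t=1)=1-z$ and the error probability is the same. In the third, $t$, $x$ and $y$ are constant, $t=0$, and nobody errs.

Take a variable in $C_n$. It is constant within each population, so we can mix any two populations and use it to label them. Every type conditions on the label, so the two equilibria combine into an equilibrium.

If $\gamma\geq\min\{z,1-z\}$, then $\gamma$ lies between $z$ and $1-z$, and we mix the first two populations. Otherwise, we give weight $\gamma/\min\{z,1-z\}$ to the one with the lower $p(t=1)$, and the remaining weight to the third. In both cases, the error probability approaches $G(z,\gamma)$. Letting $c'\downarrow c$ gives the formula for $e_N$. Lemma \ref{lem G}(ii) then gives the formula for $W_N$.

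\step{3}{Proof of (ii)}
As $n$ grows, $n(z^{-1/n}-1)$ strictly decreases to $-\ln z$. Hence, $h_n(z)$ strictly increases to $h_{\infty}(z)=(1-z)/(1-\ln z)$. Moreover,
\[
\frac{d\ln h_n}{d\ln z}=\frac{1}{1+(n-1)(1-z^{1/n})}-\frac{z}{1-z}\geq\frac{1}{1-\ln z}-\frac{z}{1-z}=\frac{d\ln h_{\infty}}{d\ln z}
\]
The right-hand side has the sign of $1-z(2-\ln z)$, which is positive for $z<\omega$ and negative for $z>\omega$. Thus, $h_n$ is increasing on $(0,\omega]$, and $\max h_{\infty}=h_{\infty}(\omega)=\omega$. The claims now follow from (i).
\end{proof}

Thus, without the assumption that $y\perp x\mid t$, the bound $\gamma(1-\gamma)=h_1(\gamma)$ fails for every vertically ordered type space with $n\geq2$ and every $\gamma\in(0,1)$. The gap can be large. At $\gamma=0.01$, the worst-case loss is about $0.010$ with one type and $0.052$ with two, and it approaches $0.177$ as $n$ grows.

Yet the qualitative lesson of Spiegler's analysis survives on the unrestricted domain. Vertical ordering keeps the loss below a third of its maximal value. For $\gamma\leq\omega$, the loss is below $(1-\gamma)/(1-\ln\gamma)$ however many types there are.

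\section{Analysis: General Data Types}

I now allow $D_i\neq C_i$. The first example shows that adjustment alone overturns the $\gamma(1-\gamma)$ bound, even when $y\perp x\mid t$.\bigskip

\noindent\textit{Example 4.1}

\noindent Let $C_1=D_1=\{1\}$, $C_2=\emptyset$ and $D_2=\{2\}$, so that $1P^{\ast}2$. Let $y=t$ and $\lambda_2=0.09$. The triple $(t,x_1,x_2)$ equals $(1,1,1)$, $(0,1,0)$ and $(0,0,1)$ with probabilities $0.01$, $0.09$ and $0.9$. Type $1$ plays $a=1$ when $x_1=1$ and $a=t$ otherwise. Type $2$ always plays $a=1$. With the trembles used in Lemma \ref{lem ladder}, the limit estimates are $\Delta_1(x_1=1)=0.1$, $\Delta_1(x_1=0)=0$ and
\[
\Delta_2=0.91\cdot\frac{0.01}{0.01+0.9\cdot0.09}=0.1
\]
This is an equilibrium for every $c<0.1$. The error probability is $0.171$, so the loss can approach $0.0171$, whereas $\gamma(1-\gamma)=0.0099$. $\square$\bigskip

The next result gives the sharp bound for unrestricted processes, when conditioning sets are nested and adjustment is arbitrary.

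\begin{proposition}
\label{prop adjust}Suppose $C_1\supseteq\cdots\supseteq C_n$. In every equilibrium,
\[
p(a=t=\alpha)\geq c^{n}\cdot p(a=\alpha)\qquad\text{for }\alpha=0,1
\]
Consequently, for $\gamma\in(0,\frac12]$,
\[
e_N(\gamma,c)\leq G(c^n,\gamma)\qquad\text{and}\qquad W_N(\gamma)\leq\max_{0<z\leq\gamma}z^{1/n}(1-z)
\]
Both bounds hold with equality when $C_i=\{i,\ldots,n\}$ and $D_i=C_i\cup\{0\}$ for every $i$.
\end{proposition}

\begin{proof}
Consider an $\varepsilon$-equilibrium and a $C_k$-cell $v$. Recall that $b_{k-1}$ and $\theta_k$ are constant on $v$. If $\theta_k\leq\varepsilon$, then $f_k\leq f_{k-1}+\varepsilon$ on $v$. Suppose $\theta_k>\varepsilon$. Then $s_k>\varepsilon$, so $\Delta_k(v)\geq c$. Apply Lemma \ref{lem net} with $b=b_{k-1}$ to each $D_k$-cell $w\subseteq v$. Since $q\geq f_k$, (\ref{recursion}) gives
\[
\delta(w)\leq\psi(E[f_{k-1}\mid w]),\qquad\text{where}\quad\psi(u)=\frac{u}{\theta_k+(1-\theta_k)u}
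\]
The function $\psi$ is concave. Therefore,
\[
c\leq\Delta_k(v)\leq\psi(E[f_{k-1}\mid v])=\frac{E[f_{k-1}\mid v]}{E[f_k\mid v]}
\]
Summing over cells of both kinds, $cE[f_k]\leq E[f_{k-1}]+\varepsilon$. Iterating, $c^nE[q]\leq E[tq]+n\varepsilon$. Letting $\varepsilon\rightarrow0$ proves the first claim for $\alpha=1$, and the mirror image gives $\alpha=0$. The two bounds follow from Lemma \ref{lem G}, with $c(z)=z^{1/n}$.

Now let $C_i=\{i,\ldots,n\}$ and $D_i=C_i\cup\{0\}$. Fix $c'\in(c,1)$ and $\xi>0$ such that $(1-\xi)c'>c$. Consider a ladder with $L=n$ and $p(r\leq j)=(c')^{n-j}$. When $r=0$, let $x_0=0$. When $r\geq1$, let $x_0=r$ with probability $1-\xi$, and let $x_0$ be uniform on $\{0,\ldots,r-1\}$ otherwise. Let $y=\mathbf{1}[x_0=r]$.

The $D_i$-cells in $\{r\leq i\}$ are $w_j=\{x_0=j,\ r\leq i\}$ for $j=0,\ldots,i$. We have $w_i^{\ast}=w_i$. For $j<i$, $w_j^{\ast}=\{x_0=j,\ r=i\}$, and $y=0$ on this event. Hence,
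\[
\Gamma_i=\frac{p(x_0=r,\ r\leq i-1)}{p(r\leq i)}\geq(1-\xi)c'>c
\]
By Lemma \ref{lem ladder}, we have a population with $p(t=1)=(c')^n$ whose error probability approaches $1-(c')^n$. Step 2 in the proof of Proposition \ref{prop exact} now applies without change, with $z=(c')^n$.
\end{proof}

The type space that attains these bounds is as ordered as one could wish. Both the sets $C_i$ and the sets $D_i$ are nested, and $P$ is a linear order. It differs from a vertically ordered space only in that everybody adjusts for one additional variable. Yet taking $z=1/(n+1)$ shows that its worst-case loss tends to one as $n\rightarrow\infty$, for every $\gamma\in(0,1)$. Without the additional variable, the loss never exceeds $\omega$.

The reason is that adjustment separates the DMs who are recruited to $a=1$ from the abstainers who serve as the comparison group. Recruits can then have good outcomes, so the pool grows without diluting its success rate.

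For fixed $n$, the bound in Proposition \ref{prop adjust} still vanishes as $\gamma\rightarrow0$. The next example shows that even this can fail when $P$ is a linear order.\bigskip

\noindent\textit{Example 4.2}

\noindent Let $C_1=\{1\}$, $D_1=\{1,2\}$ and $C_2=D_2=\{2\}$. Then $1P^{\ast}2$, so $W_N(0)=0$. Fix any $\gamma\in(0,1)$, denote $\mu=(1-\gamma)/4$, and consider the process
\[
\begin{array}{ccccc}
\Pr & t & x_1 & x_2 & y\\
\mu & 0 & 1 & 1 & 1\\
\mu & 0 & 0 & 1 & 0\\
\mu & 0 & 0 & 0 & 1\\
\mu & 0 & 1 & 0 & 0\\
\gamma & 1 & 1 & 0 & 1
\end{array}
\]
Let $c=\frac12$ and $\lambda_1=\gamma^2$. Each type $i$ plays $a=1$ when $x_i=1$, and $a=t$ when $x_i=0$. Let trembles be uniform.

For type $1$, the outcome is constant in every $D_1$-cell except $x=(1,0)$. In that cell, the limit contrast is $\gamma/(\gamma+\lambda_1\mu)=1/(1+\gamma\mu)$. Thus, $\Delta_1(x_1=0)=0$ and
\[
\Delta_1(x_1=1)=\frac{\mu+\gamma}{2\mu+\gamma}\cdot\frac{1}{1+\gamma\mu}>\frac12
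\]
where the inequality is equivalent to $\mu(2\mu+\gamma)<1$. For type $2$,
\[
\Delta_2(x_2=1)=\frac{1}{1+\lambda_2}>\frac12,\qquad\Delta_2(x_2=0)=\frac{1}{1+\gamma\mu}-\frac{1}{1+\lambda_2}\in\left(-\frac12,\frac12\right)
\]
All prescribed actions are strict best replies. The error probability is $\mu(1+\lambda_2+\lambda_1)=2\mu$, so the loss is $(1-\gamma)/4$. $\square$\bigskip

In the example, a tiny group with $t=1$ dominates the data on $a=1$ in one cell. Type $1$ weights that cell by its population share. Because he does not observe $x_2$, he carries his error into the region $x_2=1$, where it misleads type $2$. Type $1$ is rare, but his choices account for all the variation in $a$ that type $2$ sees in that region.

This requires a type whose behavior confounds another type's estimate, but who does not observe everything the latter observes. The following condition excludes such pairs.

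\begin{definition}
The type space $N$ is aligned if, for all $i,j\in N$, $C_i\not\subseteq D_j$ implies $C_i\supseteq C_j$.
\end{definition}

In an aligned space, $C_i\not\subseteq D_j$ holds if and only if $iP^{\ast}j$, and in this case $C_i\supsetneq C_j$. It follows that $P$ is complete and quasitransitive. Example 4.2 shows that the converse is false. Every space with nested conditioning sets is aligned. A \textit{chain} is a sequence of types $i_1P^{\ast}i_2P^{\ast}\cdots P^{\ast}i_{\ell}$, and its length is $\ell\geq1$.

\begin{proposition}
\label{prop robust}Let $N$ be any type space, and let $\gamma\in(0,\frac12]$.

\noindent(i) If $N$ is aligned and its longest chain has length $L$, then
\[
\frac{(1-\gamma)(1-\gamma^{1/L})}{L}\cdot\gamma^{1/L}\leq W_N(\gamma)\leq2^{n/L}\cdot\gamma^{1/L}
\]

\noindent(ii) If $N$ is not aligned, then $W_N(\gamma)\geq(1-\gamma)/4$.

\noindent In particular, $W_N(\gamma)\rightarrow0$ as $\gamma\rightarrow0$ if and only if $N$ is aligned.
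\end{proposition}

\begin{proof}
Steps 1--3 establish part (i), and Step 4 establishes part (ii). For the upper bound we may assume that $\lambda$ has full support, since deleting types preserves alignment and creates no new chains.

\step{1}{A recursive bound on errors}
Fix an $\varepsilon$-equilibrium. For each type $j$, define
\[
B_j=\sum_{i:\,C_i\subseteq C_j}\lambda_is_i,\qquad I_j=\mathbf{1}[\Delta_j\geq c],\qquad Z_j=E[B_jI_j]
\]
Both $B_j$ and $I_j$ are constant on $C_j$-cells, and $s_j\leq\varepsilon$ wherever $I_j=0$. I claim that
\begin{equation}
cZ_j\leq\gamma+n\varepsilon+\sum_{i:\,iP^{\ast}j}Z_i \label{Z}
\end{equation}

Fix $j$. Let $b=\sum_{i:\,C_i\subseteq D_j}\lambda_is_i$ and $f=(q-b)/(1-b)$. Then $0<B_j\leq b\leq q$, and $b$ is constant on $D_j$-cells. By Lemma \ref{lem net}, $\delta(w)\leq E[f/b\mid w]$ for every $D_j$-cell $w$. Hence,
\[
cZ_j\leq E[B_jI_j\Delta_j]\leq E[B_jf/b]
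\]
When $t=1$, we have $B_jf/b\leq1$. When $t=0$, $q-b$ is the sum of $\lambda_is_i$ over the types $i$ with $iP^{\ast}j$. Each such type satisfies $\lambda_i\leq1-b$. Using $\frac{1}{b(1-b)}=\frac1b+\frac{1}{1-b}$, we obtain
\[
\frac{B_jf}{b}=\sum_{i:\,iP^{\ast}j}\left(\lambda_is_i\frac{B_j}{b}+B_js_i\frac{\lambda_i}{1-b}\right)\leq\sum_{i:\,iP^{\ast}j}(\lambda_i+B_j)s_i
\]
By alignment, $iP^{\ast}j$ implies $C_i\supsetneq C_j$. Therefore, $\lambda_is_i+B_j\leq B_i$ and $\lambda_i+B_j\leq1$. It follows that $(\lambda_i+B_j)s_i\leq B_iI_i+\varepsilon$. Taking expectations gives (\ref{Z}).

\step{2}{The upper bound}
By induction along $P^{\ast}$, (\ref{Z}) implies that $Z_j\leq(\gamma+n\varepsilon)\sum c^{-\ell}$, where the sum is over the chains that end at $j$, and $\ell$ is the chain's length. A chain is determined by its set of members, so there are at most $2^n-1$ chains in total. Since $\lambda_js_j\leq B_jI_j+\lambda_j\varepsilon$,
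\[
p(a=1,t=0)\leq\varepsilon+\sum_jZ_j\leq\varepsilon+(2^n-1)(\gamma+n\varepsilon)c^{-L}
\]
Also, $p(a=0,t=1)\leq\gamma$. Letting $\varepsilon\rightarrow0$, we get $p(a\neq t)\leq2^n\gamma c^{-L}$. The loss is thus at most $\min\{c,2^n\gamma c^{1-L}\}\leq(2^n\gamma)^{1/L}$.

\step{3}{The lower bound}
Label a longest chain $1P^{\ast}2P^{\ast}\cdots P^{\ast}L$, so that $C_1\supsetneq\cdots\supsetneq C_L$. For each $k<L$, select a variable in $C_k\setminus D_{k+1}$ and call it $x_k$. Then $k\in C_i$ if and only if $k\geq i$. Let $\kappa=\gamma^{1/L}$. Consider the ladder in which all other $x$ variables are constant, $p(r\leq j)=\kappa^{L-j}$ and $E[y\mid r]=1-r/L$.

Let $r^{\ast}$ denote the highest rung in the realized $D_i$-cell. Then $\Gamma_i=E[r^{\ast}-r\mid r\leq i]/L$. For $i\geq2$, rungs $i-1$ and $i$ differ only in $x_{i-1}$, which is not in $D_i$. Rungs $0$ and $1$ do not differ in $x$ at all. Thus, rungs $i-1$ and $i$ always share a $D_i$-cell, and
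\[
\Gamma_i\geq\frac{p(r=i-1)}{L\cdot p(r\leq i)}\geq\frac{\kappa(1-\kappa)}{L}
\]
By Lemma \ref{lem ladder}, the error probability can approach $1-\gamma$ for every $c<\kappa(1-\kappa)/L$.

\step{4}{Non-aligned spaces}
There are two types, labeled $1$ and $2$, such that $C_1\not\subseteq D_2$ and $C_2\not\subseteq C_1$. Select a variable $x_1$ in $C_1\setminus D_2$ and a variable $x_2$ in $C_2\setminus C_1$. Make all other $x$ variables constant, and give all other types zero weight. If $2\in D_1$, Example 4.2 applies.

If $2\notin D_1$, each type $i$ effectively controls for $x_i$ alone, and we can use the construction in Spiegler (2023, Proposition 5). Let $\lambda_1=\lambda_2=\frac12$. Let $(t,x_1,x_2,y)$ equal $(0,1,1,1)$, $(1,0,0,1)$, $(0,1,0,0)$ and $(1,0,1,0)$ with probabilities $1-\gamma-\xi$, $\gamma-\xi$, $\xi$ and $\xi$. Suppose type $i$ plays $a=x_i$. The event $a\neq x_i$ occurs only in the last two states, where $y=0$. Hence, as $\xi\rightarrow0$, $\Delta_i(x_i=1)\rightarrow1$ and $\Delta_i(x_i=0)\rightarrow-1$. For any $c$ and small $\xi$, this is an equilibrium with error probability $1-\xi$. Thus, $W_N(\gamma)=1$.
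\end{proof}

Completeness and quasitransitivity of $P$ protect DMs whose tastes are exactly identical. Alignment is the condition under which this protection extends to nearly identical tastes, uniformly over processes and type distributions. The length of the longest chain then determines how fast it erodes.

\section{Relation to Other Results}

The model and the worst-case question are due to Spiegler (2023). As he explains, the equilibrium concept can be embedded in the frameworks of Jehiel (2005), Spiegler (2016) and Esponda and Pouzo (2016). His Section 4 closes with three open problems. One concerns unordered types when $y\perp x\mid t$, and I do not address it. The other two ask whether the $\gamma(1-\gamma)$ bound holds for arbitrary processes, and whether his results extend to non-simple types. Propositions \ref{prop upper} and \ref{prop exact} resolve the former. Example 4.1 answers the latter in the negative, and Propositions \ref{prop adjust} and \ref{prop robust} supply bounds that do hold. The paper has since been published as Spiegler (2025). My statement-by-statement comparisons refer to the 2023 text, and I am not aware of a solution to either problem in later versions or elsewhere.

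Several devices in my proofs come from Spiegler (2023). These are induction along the ordering of types, trembles of orders $\varepsilon$ and $\varepsilon^2$, and the use of rare states with bad outcomes as a comparison group. His proof of the $\gamma(1-\gamma)$ bound first shows that all perceived effects have the same sign. This property fails for unrestricted processes. The potential function in Proposition \ref{prop upper} replaces it, by bounding errors in each direction regardless of errors in the other.

Worst-case analysis of misspecified causal models also appears in Eliaz, Spiegler and Weiss (2021). They show that the correlation a recursive model can fabricate grows with the number of its variables. Their data are exogenous, and the distortion accumulates within one model. Here it accumulates across DMs, through their choices.

\section{Conclusion}

When tastes vary, even careful DMs err, and their errors become evidence for less careful ones. This paper measured the resulting cascade without restricting the data-generating process. If DMs only condition, and their controls are nested, each round of errors dilutes the evidence that supports the next. The loss is then below $0.318$ for any number of types. If DMs also adjust, dilution can be avoided, and ordered types can do almost as badly as unordered ones.

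Two quantitative gaps remain. For vertically ordered spaces in which one type controls for nothing, I determined $W_N(\gamma)$ exactly only when $\min\{\gamma,1-\gamma\}\leq\omega$. For general spaces, Proposition \ref{prop robust} determines whether the worst-case loss vanishes and at what rate, but not the sharp constants.

\end{document}
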